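# Optimal Single-Loop Penalty Methods for Bilevel Optimization with Several Non-Smooth Lower-Level Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the oracle complexity of value-function penalty methods for bilevel problems with a strongly convex lower level whose non-smooth terms are accessed through separate proximal operators. Let $\gamma$ be the penalty parameter. With two such terms, the guarantee of Rey, Marques and Chen for reaching a proximal-gradient mapping of norm $\varepsilon$ is $O(\gamma^4\varepsilon^{-6})$ lower-level splitting steps, plus more than $\gamma^5\varepsilon^{-6}$ steps for the outer proximal maps. We give a single-loop method that meets the same criterion in $O(\gamma^2\varepsilon^{-3})$ iterations, for any number of terms, and we prove that no randomized algorithm has a better rate. More precisely, the leading term of the iteration count is
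$$\sqrt\kappa\,\frac{\gamma\ell\Delta}{\varepsilon^2}\Big(1+\frac{\gamma G}{\varepsilon}\Big),$$
where $\kappa$ is the condition number, $\ell$ the smoothness constant, $\Delta$ the initial gap, and $G$ the total Lipschitz constant of all non-smooth terms but one. The lower bound matches this expression in all six parameters. It holds even when the upper-level objective is linear in the lower-level variable, with slope bounded independently of $\gamma$.

## 1 Introduction

In bilevel optimization (BLO), an upper-level (UL) loss is evaluated at the solution of a lower-level (LL) problem. In estimation tasks the LL often combines several regularizers with a constraint. Each of these terms usually has a cheap proximal operator, while their sum does not.

Penalty methods replace the bilevel problem by the minimization of $F_\gamma=f+\gamma(g-v)$, where $f$ and $g$ are the UL and LL objectives and $v$ is the LL value function. Rey, Marques and Chen [1] analyze this approach for LLs with up to two proximable terms. Their main result [1, Thm. 2] is an $O(1/K)$ bound on the squared proximal-gradient mapping after $K$ outer iterations. Each outer iteration contains an LL solve. When the two terms must be split, it also contains an iterative evaluation of the outer proximal map. These subroutines account for most of the work.

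**This paper.** We keep the penalty and the stationarity measure of [1], count every oracle call, and identify the best possible count. Table 1 compares our results with the strongest bounds in [1], which are those of its Appendix G. Our $\varepsilon$ bounds the norm of the mapping, whereas the $\varepsilon$ of [1] bounds its square.

*Table 1: Order in $\gamma$ and $\varepsilon$ of the number of oracle calls. Here $\varsigma>0$ is arbitrary.*

| | Joint prox available | Separate proxes only |
|---|---|---|
| [1], LL solves | $\gamma\varepsilon^{-2}\log(\gamma/\varepsilon)$ | $\gamma^4\varepsilon^{-6}$ |
| [1], outer proximal maps | $\gamma\varepsilon^{-2}$ | $\gamma^{5+\varsigma}\varepsilon^{-6-2\varsigma}$ |
| Theorem 1, all calls | $\gamma\varepsilon^{-2}$ | $\gamma^2\varepsilon^{-3}$ |
| Theorem 2, lower bound | $\gamma\varepsilon^{-2}$ | $\gamma^2\varepsilon^{-3}$ |

For the customary choice $\gamma\asymp1/\varepsilon$, the cost with separate proxes falls from more than $\varepsilon^{-11}$ to $\varepsilon^{-5}$.

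### 1.1 Contributions

- **An algorithm without inner solves.** Each iteration of Algorithm 1 calls every proximal operator twice. Its guarantee (Theorem 1) has no logarithm of $\gamma$ or $\varepsilon$ and does not assume bounded iterates. It also covers three or more non-smooth terms, which [1] excludes.
- **A matching lower bound.** Theorem 2 applies to all randomized algorithms, with unrestricted query points and proximal stepsizes. With separate proxes, it persists when gradient calls are not charged.
- **A limit on extensions.** The rate in [1] does not cover two arbitrary closed convex terms. We show that no bound uniform over such terms exists (Corollary 1).

### 1.2 Related work

**Penalty methods for BLO.** Value-function penalties are studied in [2, 3], and their minimax forms in [4, 5]. The composite methods of [4, 6] take proximal steps on the whole non-smooth part. Iteration counts independent of $\gamma$ are available with Lipschitz Hessians [7], and [8] studies this question for constraints satisfying a qualification. Goldstein stationarity of the hyperobjective, a different target, is treated in [9]. The closest work to ours is [1].

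**Minimax and composite optimization.** The factor $\sqrt\kappa$ is familiar from nonconvex–strongly-concave problems [10, 11, 12]. Recent work on nonconvex–concave problems gives a single-loop method [13] and lower bounds [14, 15]. Smoothing [16] handles separate proximal oracles in convex problems [17], and yields $\varepsilon^{-3}$ rates in weakly convex ones [18]. The exponents in our upper bound are therefore what one would expect from nesting these techniques. Theorem 1 attains them in one loop with the sharp dependence on every parameter. It borrows the slowly moving center of [19], the forward–backward envelope [20], and the inexact-oracle view of acceleration [21].

**Lower-bound constructions.** Existing hard instances do not directly fit $F_\gamma$. The same function $g$ occurs in both halves of the penalty, and the constants of $f$ must not grow with $\gamma$. We use odd–even splitting with dead zones from [17], inner chains placed between outer links from [11, 12], random rotations from [22], and gates like those of [23]. Kornowski [24] gives a different, non-smooth Lipschitz chain for Goldstein stationarity. Our additional ingredients are a multiscale counting function (Lemma 5) and its realization by a strongly convex LL (Lemma 6). The latter relies on Wells's extension theorem [25, 26].

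### 1.3 Notation

Norms are Euclidean, $\iota_{\mathcal X}$ is the indicator of $\mathcal X$, and $(\cdot)_+$ acts entrywise. We write $\operatorname{prox}_{\lambda h}(y)=\arg\min_u\{h(u)+\|u-y\|^2/(2\lambda)\}$. The minimum value is the Moreau envelope of $h$ with parameter $\lambda$. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Problem formulation and preliminaries

### 2.1 Penalty, stationarity and oracles

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed and convex. We consider $\min_{x\in\mathcal X}f(x,y^*(x))$, where $y^*(x)$ minimizes
$$g(x,y)=g_s(x,y)+h(y),\qquad h=h_0+h_1+\dots+h_I,$$
over $y\in\mathbb R^m$. Put $v(x)=g(x,y^*(x))$ and $z=(x,y)$. The penalized objective is
$$F_\gamma=\bar F_\gamma+r,\qquad \bar F_\gamma=f+\gamma(g_s-v),\qquad r(z)=\iota_{\mathcal X}(x)+\gamma h(y).$$
As in [1], stationarity is measured by the exact proximal-gradient mapping
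$$\mathcal G_\alpha(z)=\alpha^{-1}\big(z-\operatorname{prox}_{\alpha r}(z-\alpha\nabla\bar F_\gamma(z))\big).$$

A *gradient call* returns the values and gradients of $f$ and $g_s$ at one point. A *proximal call* returns $\operatorname{prox}_{\lambda h_i}(y)$ and $h_i(y)$ for one choice of $i$, $\lambda$ and $y$. Projection onto $\mathcal X$ is also available.

### 2.2 Standing assumptions

**AS1.** The gradients of $f$ and $g_s$ are $L_f$- and $L_g$-Lipschitz on $\mathcal X\times\mathbb R^m$.

**AS2.** For each $x\in\mathcal X$, $g_s(x,\cdot)$ is convex and $g(x,\cdot)$ is $\sigma$-strongly convex.

**AS3.** The term $h_0$ is proper, closed and convex. For $i\ge1$, $h_i$ is convex and $G_i$-Lipschitz, with $G_i>0$.

**AS4.** $F_\gamma^{\inf}:=\inf F_\gamma>-\infty$.

An LL constraint is placed in $h_0$. The forward–backward and Davis–Yin regimes of [1] correspond to $I=0$ and $I=1$. Define
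$$\ell=L_g+L_f/\gamma,\qquad \kappa=\ell/\sigma,\qquad G=\textstyle\sum_{i=1}^I G_i,$$
decreasing $\sigma$ if necessary so that $\kappa\ge1$. Given $z^0=(x^0,y^0)\in\operatorname{dom}r$, let
$$\Delta\ \ge\ F_\gamma(z^0)-F_\gamma^{\inf}+\gamma\big(g(z^0)-v(x^0)\big)+\frac{\|\nabla_xf(z^0)\|^2}{\gamma\ell}.\tag{1}$$
If $f$ is bounded below and the warm start of [1, Remark 10] is used, $\Delta$ can be taken bounded as $\gamma\to\infty$. The bounds of [1] in Table 1 assume the same warm start.

## 3 Regularity of the proximal subproblem

We begin with a known fact (cf. [1, Thm. 1]).

**Lemma 1 (Value function).** *The map $y^*$ is $\kappa$-Lipschitz, and $\nabla v(x)=\nabla_xg_s(x,y^*(x))$ is $2\kappa\ell$-Lipschitz on $\mathcal X$.*

*Proof.* Strong monotonicity of $\partial_yg(x,\cdot)$ gives the first claim. The difference $v(x')-v(x)$ lies between the values of $g_s(x',y)-g_s(x,y)$ at $y=y^*(x')$ and $y=y^*(x)$. This gives the gradient formula, and its Lipschitz constant is at most $\ell(1+\kappa)$. ∎

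Let $\phi=g_s+f/\gamma$, whose gradient is $\ell$-Lipschitz. For a center $c\in\mathcal X\times\mathbb R^m$, set $q=(q_x,q_y)=c-\nabla\phi(c)/(4\ell)$ and
$$\mathcal E(c)=\min_{z\in\mathcal X\times\mathbb R^m}\big\{\phi(c)+\langle\nabla\phi(c),z-c\rangle+2\ell\|z-c\|^2+h(y)-v(x)\big\}.\tag{2}$$
Then $F_\gamma^{\inf}\le\gamma\mathcal E(c)\le F_\gamma(c)$.

Problem (2) separates. In its solution $\hat z_q=(\hat x,\hat y)$, the point $\hat y$ minimizes $h+2\ell\|\cdot-q_y\|^2$, and $\hat x$ maximizes $v-2\ell\|\cdot-q_x\|^2$ on $\mathcal X$. The latter function is $3\ell$-strongly concave, being an infimum of such functions.

To avoid evaluating $v$, we introduce a second copy $u$ of the LL variable. With $\zeta=(y,u)$, define
$$k_q(x,u)=g_s(x,u)-2\ell\|x-q_x\|^2,\qquad x_q(u)=\arg\max_{x\in\mathcal X}k_q(x,u),$$
$$Q_q(\zeta)=2\ell\|y-q_y\|^2+h(y)+h(u)+\max_{x\in\mathcal X}k_q(x,u),\qquad D_q=Q_q-\min Q_q .$$

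**Lemma 2 (Growth and stability).** *The convex function $Q_q$ is minimized at $\hat\zeta_q=(\hat y,y^*(\hat x))$, and*
$$D_q(\zeta)\ge\tfrac\sigma2\|\zeta-\hat\zeta_q\|^2,\qquad D_q(\zeta)\ge\tfrac{3\ell}2\|(x_q(u),y)-\hat z_q\|^2.\tag{3}$$
*For all $q,q'$,*
$$\sqrt{D_{q'}(\zeta)}\le\sqrt{D_q(\zeta)}+\sqrt{3\ell}\,\|q'-q\|,\qquad \tfrac\sigma2\|\hat\zeta_{q'}-\hat\zeta_q\|^2\le3\ell\|q'-q\|^2.\tag{4}$$

*Proof.* See Appendix A. ∎

The right-hand sides of (4) do not involve $\kappa$ or $G$. This allows the center to move at the rate at which the subproblem is being solved.

## 4 Single-loop penalty algorithm

For a tolerance $\delta>0$, put
$$\lambda_i=\frac{\delta}{GG_i},\qquad \bar L=5\ell+\frac{G^2}{\delta},\qquad \theta=\sqrt{\sigma/\bar L}<\tfrac12,$$
and let $J$ be the least positive integer with $16^J\ge6000\kappa\theta$. Let $H$ be the sum of the Moreau envelopes of $h_1,\dots,h_I$ with parameters $\lambda_1,\dots,\lambda_I$. By the standard properties of these envelopes, $H$ is convex, its gradient is $G^2/\delta$-Lipschitz, and
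$$\nabla H(y)=\sum_{i=1}^I\frac{y-\operatorname{prox}_{\lambda_ih_i}(y)}{\lambda_i},\qquad 0\le\sum_{i=1}^Ih_i-H\le\frac\delta2.\tag{5}$$

> **Algorithm 1: Accelerated penalty method with a moving center.**
>
> **Input:** $\delta>0$, $\tau\in[0,1]$, $c^0\in\mathcal X\times\mathbb R^m$, $x^0\in\mathcal X$, and $\zeta^{-1}=\zeta^0\in(\operatorname{dom}h_0)^2$.
>
> For $k=0,1,\dots$:
>
> 1. $q^k=c^k-\nabla\phi(c^k)/(4\ell)$.
> 2. $\bar\zeta^k=(\bar y^k,\bar u^k)=\zeta^k+(1-\theta)(1-\theta/2)(\zeta^k-\zeta^{k-1})$.
> 3. Obtain $x^{k+1}$ from $x^k$ by $J$ applications of $x\mapsto\operatorname{proj}_{\mathcal X}\big(q^k_x+\nabla_xg_s(x,\bar u^k)/(4\ell)\big)$.
> 4. $y^{k+1}=\operatorname{prox}_{h_0/\bar L}\big(\bar y^k-[4\ell(\bar y^k-q_y^k)+\nabla H(\bar y^k)]/\bar L\big)$.
> 5. $u^{k+1}=\operatorname{prox}_{h_0/\bar L}\big(\bar u^k-[\nabla_yg_s(x^{k+1},\bar u^k)+\nabla H(\bar u^k)]/\bar L\big)$.
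> 6. $w^k=(x^{k+1},y^k)$, $\ d_k=\|w^k-c^k\|$, $\ c^{k+1}=c^k+\tau(w^k-c^k)$.

Write $\hat z^k=\hat z_{q^k}$. The next lemma shows that $w^k$ follows $\hat z^k$, and the one after it converts this into descent.

**Lemma 3 (Tracking).** *There are numbers $V_k\ge D_{q^k}(\zeta^k)$ such that*
$$V_0\le2D_{q^0}(\zeta^0)+\delta+\ell\|x^0-x_{q^0}(u^0)\|^2,\tag{6}$$
$$V_{k+1}\le(1-\theta/8)V_k+2\theta\delta+52\,\ell\tau^2d_k^2/\theta,\tag{7}$$
$$\ell\|x^{k+1}-x_{q^k}(u^k)\|^2\le V_k,\qquad \ell\|w^k-\hat z^k\|^2\le3V_k.\tag{8}$$

**Lemma 4 (Descent).** *If $\tau\le1/5$, then $\mathcal E(c^{k+1})\le\mathcal E(c^k)-\tau\ell d_k^2+6\tau V_k$.*

*Proof.* Both lemmas are proved in Appendix B. ∎

## 5 Convergence analysis

Given $\varepsilon>0$, set $\delta=\varepsilon^2/(10^6\gamma^2\ell)$. The method consists of two consecutive runs of Algorithm 1.

**Main run.** Take $\tau=\theta/100$, $c^0=z^0$ and $\zeta^0=(y^0,y^0)$, and perform $K=2\lceil(1+\Delta/(\gamma\delta))/\theta\rceil$ iterations. Let $k_*$ minimize
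$$S_k=d_k^2+\theta\sum_{j<k}(1-\theta/8)^{k-1-j}d_j^2$$
over $K/2\le k<K$.

**Final run.** Restart from $(c^{k_*},x^{k_*+1},\zeta^{k_*})$ with $\tau=0$ and tolerance $\delta/\kappa^2$. Let $\theta'$ be the resulting value of $\theta$. Perform $1+\lceil16\ln\kappa/\theta'\rceil$ iterations and return the last $w^k$ as $z^{\rm out}$.

**Theorem 1 (Total complexity).** *Under AS1–AS4, $\|\mathcal G_\alpha(z^{\rm out})\|\le\varepsilon$ for every $\alpha\ge1/(5\gamma\kappa\ell)$. The total number of iterations is*
$$O\left(\sqrt\kappa\,\Big(1+\frac{\gamma G}{\varepsilon}\Big)\Big(\frac{\gamma\ell\Delta}{\varepsilon^2}+\kappa\log(2\kappa)\Big)\right),\tag{9}$$
*with an absolute constant. An iteration uses two proximal calls per term, $J+2$ gradient calls and $J$ projections. Here $J=1$ if $\gamma G\ge\sqrt\kappa\,\varepsilon$, and $J=O(\log(2\kappa))$ in all cases.*

*If, in addition, $f(x,\cdot)$ is $L_c$-Lipschitz for every $x$, then $\|y^{\rm out}-y^*(x^{\rm out})\|\le(L_c+\varepsilon)/(\gamma\sigma)$.*

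*Proof.* See Appendix C. ∎

**Remark 1 (The criterion of [1]).** Theorem 2 of [1] uses $1/\alpha=L_f+\gamma(L_g+L_v)$. Under AS1, its formula for $L_v$ gives $L_v\le4\kappa\ell$. This stepsize therefore lies in the range covered by Theorem 1.

## 6 Optimality

An algorithm may choose its calls and its output as arbitrary measurable functions of earlier answers and a random seed. Its budget of calls may depend on the problem constants, but not on the dimensions.

**Theorem 2 (Lower bound).** *There are absolute constants $c_*,C_*>0$ with the following property. Let $L_f,L_g,L_c,\sigma,\gamma,\Delta,\varepsilon>0$ and $G\ge0$ satisfy*
$$L_g\ge C_*\sigma,\qquad \gamma L_g\ge L_f,\qquad C_*\le\frac{\gamma L_g\Delta}{\varepsilon^2}\le\exp\Big(\frac{c_*L_c^2}{\varepsilon^2}\Big).\tag{10}$$
*Consider any algorithm that makes at most*
$$c_*\sqrt\kappa\,\frac{\gamma\ell\Delta}{\varepsilon^2}\Big(1+\frac{\gamma G}{\varepsilon}\Big)\tag{11}$$
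*calls. Then there is an instance satisfying AS1–AS4 and (1), with $\mathcal X=\mathbb R^n$ and $z^0=0$, on which, with probability at least $0.9$, the output satisfies $\|\mathcal G_\alpha(z^{\rm out})\|>\varepsilon$ for all $\alpha>0$.*

*The instance has at most two terms $h_0,h_1$, both $G$-Lipschitz. Its UL objective is linear in $y$, with $\|\nabla_yf\|\le L_c$.*

*If $\gamma G\ge C_*\varepsilon$, the conclusion also holds when (11) limits only the proximal calls and the gradient calls have any fixed finite budget.*

*Proof.* See Appendices D and E. ∎

With the other constants fixed, the last inequality in (10) holds for small $\varepsilon$ whenever $\gamma$ is polynomial in $1/\varepsilon$.

**Corollary 1.** *Assume (10) and fix $\alpha\ge1/(5\gamma\kappa\ell)$.*

*(a) If $\gamma\ell\Delta/\varepsilon^2\ge\kappa\log(2\kappa)$ and $\gamma G\ge\sqrt\kappa\,\varepsilon$, the deterministic and randomized complexities of the two-term problem are both*
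$$\Theta\big(\sqrt\kappa\,\gamma^2\ell G\Delta\,\varepsilon^{-3}\big).$$
*Without the second condition, (11) is tight up to a factor $O(\log(2\kappa))$.*

*(b) For two arbitrary proper closed convex terms, no number of calls depending only on $L_f,L_g,L_c,\sigma,\gamma,\Delta,\varepsilon$ suffices.*

*Proof.* For (a), compare (9) with (11). For (b), let $G\to\infty$ in (11). ∎

## 7 Representative instances

**Robust regression.** The sparse-outlier model of [1, §7.1] has one proximable term, so $G=0$. The leading iteration count is $O(\sqrt\kappa\,\gamma\ell\Delta/\varepsilon^2)$. The bound of [1] has order $\kappa\gamma\ell\Delta/\varepsilon^2$ before its LL solves are counted.

**Sparse and low-rank estimation.** For $m_1\times m_2$ matrices, take $h_0=\mu_1\|\cdot\|_1$ and $h_1=\mu_2\|\cdot\|_*$. Theorem 1 applies with $G=\mu_2\sqrt{\min(m_1,m_2)}$.

**Constrained fused Lasso.** Let $h_0$ be the indicator of a convex set, $h_1=\mu_1\|\cdot\|_1$, and $h_2$ be $\mu_2$ times the one-dimensional total variation. This three-term problem has $G\le(\mu_1+2\mu_2)\sqrt m$. Without the constraint, the joint prox is total-variation denoising followed by soft-thresholding [27], so one may take $G=0$.

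## 8 Concluding remarks

Splitting the non-smooth part multiplies the worst-case cost of the penalized problem by a factor of order $\gamma G/\varepsilon$. One accelerated loop attains this cost, and randomization cannot reduce it.

**Limitations.** As in [1], stationarity refers to $F_\gamma$. We assume that $g_s(x,\cdot)$ is convex, as does the Davis–Yin analysis of [1]. We use global Lipschitz constants for $h_1,\dots,h_I$ in place of local constants and bounded iterates. The hard instances are high-dimensional, and the numerical constants have not been optimized.

**Future work.** It remains to remove the factor $J$ when $G$ is small, and to decide whether quadratic or polyhedral LLs admit faster methods.

## A Proof of Lemma 2

**Step 1: growth.** Put $\hat u=y^*(\hat x)$. By Lemma 1, the optimality condition for $\hat x$ is also the optimality condition for maximizing $k_q(\cdot,\hat u)$. Hence $x_q(\hat u)=\hat x$. Strong concavity in $x$, followed by AS2, gives
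$$\begin{aligned}h(u)+\max_xk_q(x,u)&\ge h(u)+k_q(\hat x,u)+\tfrac{3\ell}2\|x_q(u)-\hat x\|^2\\&\ge h(\hat u)+k_q(\hat x,\hat u)+\tfrac\sigma2\|u-\hat u\|^2+\tfrac{3\ell}2\|x_q(u)-\hat x\|^2.\end{aligned}$$
Thus $\hat u$ minimizes the $u$-part of $Q_q$, with value $\max_x\{v(x)-2\ell\|x-q_x\|^2\}$. The $y$-part is $4\ell$-strongly convex. This proves (3).

**Step 2: stability.** Let $a=q'-q$. We have
$$k_{q'}(x,u)=k_q(x,u)+4\ell\langle x-q_x,a_x\rangle-2\ell\|a_x\|^2.$$
By $3\ell$-strong concavity, passing from $q$ to $q'$ raises the $u$-part by at most
$$4\ell\langle x_q(u)-q_x,a_x\rangle-2\ell\|a_x\|^2+\tfrac{8\ell}3\|a_x\|^2.$$
Testing $x=\hat x$ in the formula of Step 1 shows that its minimum rises by at least $4\ell\langle\hat x-q_x,a_x\rangle-2\ell\|a_x\|^2$. Similarly, $4\ell$-strong convexity shows that the gap of the $y$-part rises by at most $-4\ell\langle y-\hat y,a_y\rangle+2\ell\|a_y\|^2$. With (3), these estimates give
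$$D_{q'}(\zeta)\le D_q(\zeta)+4\ell\|(x_q(u),y)-\hat z_q\|\|a\|+\tfrac{8\ell}3\|a\|^2\le\Big(\sqrt{D_q(\zeta)}+\sqrt{8\ell/3}\,\|a\|\Big)^2.$$
This is the first part of (4). For the second, take $\zeta=\hat\zeta_q$ and apply (3) at $q'$. ∎

## B Proofs of Lemmas 3 and 4

**Step 1: the energy.** Let $\tilde Q_q$ be obtained from $Q_q$ by replacing both copies of $\sum_{i\ge1}h_i$ by $H$ and adding $\delta$. By (5), $\tilde Q_q-Q_q$ takes values in $[0,\delta]$ on the common domain, and it does not depend on $q$. Define
$$p^k=\zeta^k+\tfrac{1-\theta}{\theta}(\zeta^k-\zeta^{k-1}),\qquad E_k=\tilde Q_{q^k}(\zeta^k)-\min Q_{q^k}+\tfrac\sigma2\|p^k-\hat\zeta_{q^k}\|^2,$$
$$e_k=\|x^k-x_{q^k}(\bar u^k)\|,\qquad b_k=16^{-J}\ell e_k^2,\qquad V_k=E_k+12b_k.$$
Then $V_k\ge D_{q^k}(\zeta^k)$, and (6) follows from (3). Also by (3),
$$\|\zeta^k-\zeta^{k-1}\|=\tfrac\theta{1-\theta}\|p^k-\zeta^k\|\le4\theta\sqrt{E_k/\sigma}.\tag{12}$$

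The map in line 3 of Algorithm 1 is a $1/4$-contraction with fixed point $x_{q^k}(\bar u^k)$. The fixed-point equation gives
$$\|x_q(u)-x_{q'}(u')\|\le\tfrac43\|q-q'\|+\tfrac13\|u-u'\|.\tag{13}$$

**Step 2: one iteration with $q=q^k$ fixed.** Let $x^\circ$ be the point preceding $x^{k+1}$ in line 3. Then $\|x^{k+1}-x^\circ\|\le5\cdot4^{-J}e_k$. The vector $\nabla_xg_s(x^\circ,\bar u^k)-4\ell(x^{k+1}-q_x)$ is normal to $\mathcal X$ at $x^{k+1}$. For any $u$, it differs from $\nabla_xk_q(x^{k+1},u)$ by at most $\ell\|(x^{k+1}-x^\circ,u-\bar u^k)\|$. Strong concavity therefore yields
$$0\le\max_xk_q(x,u)-k_q(x^{k+1},u)\le\tfrac\ell6\|u-\bar u^k\|^2+5b_k.\tag{14}$$

Form a model $m(\zeta)$ of $\tilde Q_q$ by fixing $x=x^{k+1}$ and linearizing at $\bar\zeta^k$ everything except $h_0(y)+h_0(u)$. Convexity, smoothness and (14) give
$$m(\zeta)\le\tilde Q_q(\zeta)\le m(\zeta)+\tfrac{\bar L}2\|\zeta-\bar\zeta^k\|^2+5b_k.$$
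Lines 4–5 minimize $m+\frac{\bar L}2\|\cdot-\bar\zeta^k\|^2$. Hence, for every $\zeta$,
$$\tilde Q_q(\zeta^{k+1})+\tfrac{\bar L}2\|\zeta-\zeta^{k+1}\|^2\le\tilde Q_q(\zeta)+\tfrac{\bar L}2\|\zeta-\bar\zeta^k\|^2+5b_k.\tag{15}$$

Take $\zeta=(1-\theta)\zeta^k+\theta\hat\zeta_q$. Then
$$\zeta^{k+1}-\zeta=\theta(p^{k+1}-\hat\zeta_q),\qquad \bar\zeta^k-\zeta=\theta\big[(1-\tfrac\theta2)(p^k-\hat\zeta_q)+\tfrac\theta2(\zeta^k-\hat\zeta_q)\big].$$
Let $E'$ denote $E_{k+1}$ evaluated with $q^k$ in place of $q^{k+1}$. In (15), use $\bar L\theta^2=\sigma$, the convexity of $\tilde Q_q$ and of $\|\cdot\|^2$, and the bound $\frac\sigma2\|\zeta^k-\hat\zeta_q\|^2\le\tilde Q_q(\zeta^k)-\min Q_q$. We obtain
$$E'\le(1-\theta/2)E_k+\theta\delta+5b_k.$$

**Step 3: moving the center.** We have $\|q^{k+1}-q^k\|\le\frac54\tau d_k$. By (4) and Minkowski's inequality, $\sqrt{E_{k+1}}\le\sqrt{E'}+\sqrt{6\ell}\,\|q^{k+1}-q^k\|$. Young's inequality with parameter $\theta/4$ gives
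$$E_{k+1}\le(1-\theta/4)E_k+6b_k+\tfrac98\theta\delta+43\ell\tau^2d_k^2/\theta.\tag{16}$$

**Step 4: the error in $x$.** By (13) and (12),
$$e_{k+1}\le\tfrac14e_k+\tfrac13\|\bar u^{k+1}-\bar u^k\|+\tfrac53\tau d_k,\qquad \|\bar u^{k+1}-\bar u^k\|\le\frac{4\theta}{\sqrt\sigma}\big(2\sqrt{E_{k+1}}+\sqrt{E_k}\big).$$
Squaring gives $e_{k+1}^2\le\frac3{16}e_k^2+27\frac{\theta^2}\sigma(E_k+E_{k+1})+9\tau^2d_k^2$. By the choice of $J$,
$$12b_{k+1}\le\tfrac94b_k+\tfrac\theta{16}(E_k+E_{k+1})+12\ell\tau^2d_k^2.$$
Add $E_{k+1}$ and substitute (16). The coefficient of $E_k$ is at most $1-\theta/8$, and that of $b_k$ is at most $9\le12(1-\theta/8)$. The remaining terms are at most $2\theta\delta+52\ell\tau^2d_k^2/\theta$. This proves (7).

Next, (12), (13) and $\theta^2/\sigma\le1/(5\ell)$ give
$$\sqrt\ell\,\|x^{k+1}-x_{q^k}(u^k)\|\le\sqrt{b_k}+0.6\sqrt{E_k}.$$
By (3), it follows that $\sqrt\ell\,\|w^k-\hat z^k\|\le\sqrt{b_k}+1.5\sqrt{E_k}$. Cauchy–Schwarz gives (8), completing the proof of Lemma 3.

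**Step 5: descent.** Put $a=\hat z^k-c^k$ and $s=w^k-c^k$. Test the definition of $\mathcal E(c^{k+1})$ at $\hat z^k$. Smoothness of $\phi$ gives
$$\mathcal E(c^{k+1})-\mathcal E(c^k)\le\tfrac52\ell\tau^2\|s\|^2+\ell\tau\|s\|\|a\|-4\ell\tau\langle a,s\rangle.$$
Use $2\langle a,s\rangle=\|a\|^2+\|s\|^2-\|a-s\|^2$ and $\tau\le1/5$. The right-hand side is then at most $-\ell\tau\|s\|^2+2\ell\tau\|a-s\|^2$. Lemma 4 follows from (8). ∎

## C Proof of Theorem 1

**Step 1: initialization.** Since $\nabla_xk_{q^0}(x^0,y^0)=-\nabla_xf(z^0)/\gamma$, strong concavity gives
$$\tfrac{3\ell}2\|x^0-x_{q^0}(y^0)\|^2\le\max_xk_{q^0}(x,y^0)-k_{q^0}(x^0,y^0)\le\frac{\|\nabla_xf(z^0)\|^2}{6\gamma^2\ell}.$$
The gap of the $u$-part of $Q_{q^0}$ at $y^0$ is at most the last quantity plus $g(z^0)-v(x^0)$. The gap of the $y$-part is at most the gap of $z^0$ in the separable problem (2), which is at most $(F_\gamma(z^0)-F_\gamma^{\inf})/\gamma$. Hence (1) and (6) give $V_0\le2\Delta/\gamma+\delta\le\theta K\delta$.

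**Step 2: telescoping.** Let $P_k=\mathcal E(c^k)-F_\gamma^{\inf}/\gamma+0.48V_k\ge0$. With $\tau=\theta/100$, Lemma 4 and (7) give
$$P_{k+1}\le P_k-\tfrac12\tau\ell d_k^2+96\tau\delta.$$
Since $P_0\le2(\Delta/\gamma+\delta)\le\theta K\delta$, we get $\ell\sum_{k<K}d_k^2\le400K\delta$.

**Step 3: the selected center.** We have $\sum_{k<K}S_k\le9\sum_{k<K}d_k^2$, so $\ell S_{k_*}\le7200\delta$. Unrolling (7) gives
$$V_{k_*}\le e^{-\theta K/16}\theta K\delta+16\delta+0.0052\,\ell S_{k_*}\le70\delta.$$
Write $\hat z=\hat z^{k_*}$. By (8), $\|\hat z-c^{k_*}\|\le100\sqrt{\delta/\ell}$. The optimality condition of (2) now yields
$$\operatorname{dist}\big(0,\nabla\bar F_\gamma(\hat z)+\partial r(\hat z)\big)\le5\gamma\ell\|\hat z-c^{k_*}\|\le\varepsilon/2.\tag{17}$$
Nonexpansiveness of the prox implies $\|\mathcal G_\alpha(\hat z)\|\le\varepsilon/2$ for all $\alpha>0$.

**Step 4: the final run.** By (6) and (8), its initial energy is at most $3V_{k_*}+\delta\le211\delta$. Its center is fixed. By (7), the energy at its last iteration is therefore at most $227\delta/\kappa^2$, and (8) gives
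$$\|z^{\rm out}-\hat z\|\le\frac{27}\kappa\sqrt{\delta/\ell}=\frac{0.027\,\varepsilon}{\gamma\kappa\ell}.\tag{18}$$
By Lemma 1, $\mathcal G_\alpha$ is Lipschitz with constant $2/\alpha+3\gamma\kappa\ell\le13\gamma\kappa\ell$. Hence $\|\mathcal G_\alpha(z^{\rm out})\|\le\varepsilon$.

If $\|\nabla_yf\|\le L_c$, then (17) and AS2 give $\|\hat y-y^*(\hat x)\|\le(L_c+\varepsilon/2)/(\gamma\sigma)$. The last claim of the theorem follows from (18) and Lemma 1.

**Step 5: counting.** We have $\theta^{-2}=\kappa(5+10^6\gamma^2G^2/\varepsilon^2)$ and $\theta/\kappa\le\theta'\le\theta$. This gives (9). Moreover $\kappa\theta\le\sqrt\kappa$ always, and $\kappa\theta\le10^{-3}$ when $\gamma G\ge\sqrt\kappa\,\varepsilon$. The claims about $J$ follow. ∎

## D Two auxiliary functions

Fix an integer $T\ge2$, and put $M=\lceil\log_4T\rceil$ and $\Lambda=\sqrt M$. Let $\operatorname{hub}(t)$ equal $t^2/2$ on $[0,1]$ and $t-1/2$ for $t\ge1$. Auxiliary notation in Appendices D and E is independent of that in Appendices A–C.

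A sum of $T$ scalar step functions has Lipschitz constant of order $\sqrt T$. Using it in the hard instance would force $L_c$ to grow like $\sqrt\gamma$. The following substitute has Lipschitz constant $O(\sqrt{\log T})$.

**Lemma 5 (Multiscale count).** *There is a function $\Gamma:\mathbb R^T\to[0,T]$, even in each coordinate, with $\Gamma(0)=0$, $\|\nabla\Gamma\|^2\le32M$, and $56$-Lipschitz gradient. At each $a\ge0$ it satisfies:*

- *$\nabla\Gamma(a)\ge0$, and $\partial_j\Gamma(a)=0$ if $a_j\ge2^{M+1}$;*
- *$\|\nabla\Gamma(a)\|\ge1/2$ if some $a_j\in[1/2,1]$.*

*Proof.* **Step 1: counts at each scale.** Let $e(u)=\sin^2(\min\{|u|,\pi/2\})$. Its derivative is $2$-Lipschitz, and
$$e(2u)-e(u)\le e'(u)^2,\qquad |e'(u)|\le2|u|,\qquad 0\le ue'(u)\le4\big(e(u)-e(u/2)\big).$$
It suffices to check these on $[0,\pi/2]$. The first follows from $e(2u)=e'(u)^2$ for $u\le\pi/4$, and from $\cos^2u\le\sin^22u$ for $u\ge\pi/4$. The third follows from $u\cos u\le\sin u$ and $e(u)\ge2e(u/2)$.

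Set $n_k(a)=\sum_je(2^{-k}a_j)$. The scalar inequalities imply
$$\|\nabla n_k\|^2\ge4^{-k}(n_{k-1}-n_k),\qquad 0\le\langle\nabla n_k,\nabla n_{k'}\rangle\le8\cdot4^{-k'}(n_k-n_{k+1})\quad(k\le k').\tag{19}$$

**Step 2: mixing the scales.** Define $\Gamma=\Gamma_0-\Gamma_0(0)$, where
$$\Gamma_0(a)=\min_p\Big\{\sum_{k=0}^Mp_k\big(n_k(a)+M4^k\big)+\tfrac M2\|p\|^2\Big\}$$
and $p$ ranges over the probability simplex. Since $0\le n_k\le T$, we have $0\le\Gamma\le T$. The minimizer $p(a)$ is unique, so $\nabla\Gamma=\sum_kp_k\nabla n_k$. The first bullet follows.

Let $\mathcal A(a)$ be the set of $k\in\{0,\dots,M\}$ such that
$$n_k+M4^k\le n_{k'}+M4^{k'}+M\quad\text{for all }k'\in\{0,\dots,M\}.$$
By optimality, $p(a)$ is supported on $\mathcal A(a)$. For $k\in\mathcal A(a)$, comparison with the neighboring indices gives
$$n_k-n_{k+1}\le4M4^k,\qquad n_{k-1}-n_k\ge M4^k/2\quad\text{if }k\ge1.$$
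For $k=M$, the first inequality follows instead from $T\le4^M$. By (19), for $k,k'\in\mathcal A(a)$,
$$0\le\langle\nabla n_k,\nabla n_{k'}\rangle\le32M\,4^{-|k-k'|},\qquad \|\nabla n_k\|^2\ge M/2\quad\text{if }k\ge1.\tag{20}$$
Thus $\|\nabla\Gamma\|^2\le32M$. If some $a_j\in[1/2,1]$, then $\|\nabla n_0\|^2\ge1/2$, and
$$\|\nabla\Gamma\|^2\ge\tfrac12p_0^2+\tfrac M2\sum_{k=1}^Mp_k^2\ge\tfrac12p_0^2+\tfrac12(1-p_0)^2\ge\tfrac14.$$

**Step 3: smoothness.** Let $\mathsf D$ be the matrix with rows $\nabla n_k(a)$, $k\in\mathcal A(a)$. By (20), the row sums of $\mathsf D\mathsf D^\top$ are at most $54M$, so $\|\mathsf D\|^2\le54M$.

For $a'$ near $a$ we have $\mathcal A(a')\subseteq\mathcal A(a)$. Hence $p(a')$ is the projection of $-(n_k(a')/M+4^k)_{k\in\mathcal A(a)}$ onto the simplex indexed by $\mathcal A(a)$. It follows that
$$\|p(a')-p(a)\|\le(\|\mathsf D\|/M+o(1))\|a'-a\|.$$
Each $\nabla n_k$ is $2$-Lipschitz, so $\|\nabla\Gamma(a')-\nabla\Gamma(a)\|\le(2+54+o(1))\|a'-a\|$. This holds at every $a$, which gives the global bound. ∎

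For $0<\eta<1$ and $\xi\in\mathbb R^T$, define
$$Z(\xi)=\Gamma\big((\xi-1)_+\big)-\operatorname{hub}\big(\|(-\xi-1)_+\|\big),\qquad \psi=\eta Z/\Lambda.$$
The partial derivatives of $\Gamma$ and $\operatorname{hub}(\|\cdot\|)$ vanish when the corresponding coordinate is zero, so $Z$ is $C^1$. Lemma 5 gives $Z\le T$, $\nabla Z\ge0$ and $\|\nabla Z\|\le6\Lambda$. Moreover,
$$\|\nabla Z(\xi)\|\ge\tfrac12\quad\text{if some }\xi_j\in(-\infty,-\tfrac32]\cup[\tfrac32,2].\tag{21}$$

**Lemma 6 (Realization).** *There is $W:\mathbb R^T\times\mathbb R\to\mathbb R$ with $C\eta$-Lipschitz gradient such that*
$$\tfrac12s^2+W(\xi,s)=\tfrac12(s-\psi(\xi))^2\quad\text{whenever }|s-\psi(\xi)|\le2\Lambda.\tag{22}$$
*Replacing a coordinate $\xi_j\in[-1,1]$ by zero leaves $W$ unchanged. In particular, $\|\nabla_\xi W(\xi,s)\|\le C\eta\|\xi\|$.*

*Proof.* We use the following consequence of Wells's theorem ([25]; [26, Thm. 3.4]). Suppose a function $W_0$ and a vector field $X$ on a subset of a Euclidean space satisfy
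$$|W_0(b)-W_0(a)-\langle X(a),b-a\rangle|\le A\|b-a\|^2,\qquad \|X(b)-X(a)\|\le A\|b-a\|$$
for all $a,b$ in that subset. Then $W_0$ extends to the whole space with a $7A$-Lipschitz gradient that extends $X$.

On $\mathbb R^{2T}$, let $\psi_0(a,b)=\eta(\Gamma(a)-\operatorname{hub}(\|b\|))/\Lambda$. This function is $6\eta$-Lipschitz, and its gradient is $56\eta/\Lambda$-Lipschitz. Put $\varrho=s-\psi_0$. On the strip $|\varrho|\le2\Lambda$, consider $W_0=(\varrho^2-s^2)/2$, whose gradient is $X=(-\varrho\nabla\psi_0,-\psi_0)$.

Take two points $(o,s)$ and $(o',s')$ of the strip at distance $d$, and put $D=\psi_0(o')-\psi_0(o)$. The field $X$ changes by at most $C\eta d$ between them. The Taylor remainder of $W_0$ equals
$$-(s'-s)D+\tfrac12D^2-\varrho(o,s)\big(D-\langle\nabla\psi_0(o),o'-o\rangle\big),$$
which has absolute value at most $C\eta d^2$. Hence $W_0$ has an extension with $C\eta$-Lipschitz gradient.

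Average this extension over all sign changes of the first $2T$ coordinates. The result $\tilde W$ still extends $W_0$ and is even in each of those coordinates. Set
$$W(\xi,s)=\tilde W\big((\xi-1)_+,(-\xi-1)_+,s\big).$$
By evenness, $\partial_{\xi_j}W=\partial_{a_j}\tilde W-\partial_{b_j}\tilde W$ everywhere, including at $\xi_j=\pm1$. All the claims follow. ∎

## E Proof of Theorem 2

The instance has $T$ hidden UL directions. Each is guarded by a path of $3N$ hidden LL directions, whose odd and even edges belong to different terms. We show that stationarity requires finding the last UL direction, and that finding each one takes $N$ calls.

We first fix $\eta$ as a small absolute constant. Given $T$ and $N$, we then take a radius $R$ large, and finally the dimension $d$ large. In Steps 1–5, constants $C$ do not depend on $\eta,T,N,R,d$.

Let $\chi_{a,b}$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$. Let $\vartheta$ be smooth and compactly supported, with $\vartheta(t)=t$ on $[-2,2]$.

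**Step 1: gates.** For $\xi\in\mathbb R^T$, put $S_j=\sum_{i<j}(1-\chi_{1.5,2}(\xi_i))^2$. For $1\le j\le T$, define
$$a_j=(1-\chi_{0.3,0.4}(S_j))\,\chi_{0.6,0.7}(S_{j+1}),\qquad b_j=(1-\chi_{0.1,0.2}(S_j))\,\chi_{0.8,0.9}(S_{j+1})\,\vartheta(\xi_j).$$
Both functions are supported in $\{S_j\le0.4,\ S_{j+1}\ge0.6\}$. These closed sets are pairwise disjoint, and $S_{j+1}\le1.4$ on the $j$th one. Also $\|\nabla S_j\|^2\le CS_j$, and $\nabla^2S_j$ is diagonal and bounded. Hence $a_j$, $b_j$ and their first two derivatives are bounded by $C$. Note that $b_j\ne0$ implies $a_j=1$.

For $o\in\mathbb R^{T\times3N}$, let $P_jo=N^{-1/2}\sum_{i\le N}o_{j,i}$ and $Q_jo=N^{-1/2}\sum_{i>2N}o_{j,i}$. Set
$$B(\xi,o)=\sum_{j=1}^T\Big[-\eta^2a_j(\xi)\,\vartheta(P_jo)+\eta^6b_j(\xi)\,\chi_{0.1,0.2}(Q_jo/\eta^2)\Big].$$
Locally, at most one summand is nonzero. Thus $B$ and its first two derivatives are bounded by $C\eta^2$.

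**Step 2: paths.** Let $\beta=\eta^2N^{-3/2}/200$. For $e\in\{0,1\}$, define
$$\omega_e(o)=\operatorname{hub}(20N\,\mathsf d_e(o)),\qquad \mathsf d_e(o)^2=\sum_{j=1}^T\ \sum_{\substack{1\le i<3N\\ i\equiv e\ (\mathrm{mod}\ 2)}}\big(|o_{j,i}-o_{j,i+1}|-2\beta\big)_+^2.$$
This is the Moreau envelope of the distance to a box, composed with a linear map of norm at most $30N$. It is therefore convex and $30N$-Lipschitz, with $CN^2$-Lipschitz gradient.

Let $U\in\mathbb R^{d\times T}$ and $V\in\mathbb R^{d\times3NT}$ have orthonormal columns $U_j$ and $V_{j,i}$. Define
$$\operatorname{smax}(a,b)=\tfrac12\big(a+b+\operatorname{hub}(|a-b|)\big)+\tfrac14.$$
This convex function has its gradient in the simplex. It is at least $\max(a,b)$, with equality when $|a-b|\ge1$. For $w\in\mathbb R^d$, set
$$\Omega_e(w)=\operatorname{smax}\big(\omega_e(V^\top w),\ 60N(\operatorname{hub}(\|w\|)-1)\big).$$
Then $\Omega_e$ is nonnegative, convex and $60N$-Lipschitz, with $CN^2$-Lipschitz gradient. It equals its first argument when $\|w\|\le1$, and its second when $\|w\|\ge4$.

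**Step 3: the normalized instance.** Let $x\in\mathbb R^d$ and $y=(s,t,w)\in\mathbb R\times\mathbb R\times\mathbb R^d$. Put
$$\pi(x)=(1-\chi_{1,2}(\|x\|^2/R^2))\,x,\qquad \xi=U^\top\pi(x).$$
Define
$$\hat g_0=\tfrac12\|y\|^2+W(\xi,s)+\big(1-\chi_{1,2}(t^2+\|w\|^2)\big)B(\xi,V^\top w),$$
$$\hat g=\hat g_0+\Omega_0(w)+\Omega_1(w),\qquad \hat f=-\Lambda s-3t+\frac{\|x\|^2}{2\sqrt R}.$$
We have $\|\pi\|\le2R$, $\|D\pi\|\le C$ and $\|D^2\pi\|\le C/R$. By Lemma 6 and Step 1, $\hat g_0-\frac12\|y\|^2$ has a $C\eta$-Lipschitz gradient. For small $\eta$, the function $\hat g_0$ is thus $\frac12$-strongly convex in $y$ and has a $2$-Lipschitz gradient.

**Step 4: the value function.** By (22), the $s$-part of $\hat g$ has minimum zero. Let $o^*$ minimize
$$\tfrac12\|o\|^2+\omega_0(o)+\omega_1(o)-\eta^2\textstyle\sum_ja_j(\xi)P_jo.\tag{23}$$
Comparison with $o=0$ gives $\|o^*\|\le2\eta^2$ and $\omega_0(o^*)+\omega_1(o^*)\le\eta^4/2$. Hence $\mathsf d_0^2+\mathsf d_1^2\le\eta^4/(20N)^2$ at $o^*$.

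Suppose $a_j=1$. The functions $\omega_e$ are invariant under adding a constant along path $j$. Summing the optimality conditions along that path therefore gives $\sum_io^*_{j,i}=\eta^2\sqrt N$. Any two entries on the path differ by at most
$$6N\beta+\sqrt{3N}\,\frac{\eta^2}{20N}<\frac{0.12\,\eta^2}{\sqrt N}.$$
It follows that $Q_jo^*\ge(\frac13-0.12)\eta^2>0.2\eta^2$.

Consequently, near $(t,w)=(0,Vo^*)$, the cutoff in $\hat g_0$ equals one and
$$B(\xi,V^\top w)=-\eta^2\textstyle\sum_ja_jP_j(V^\top w)+\eta^6\sum_jb_j.$$
This point is a local minimizer of the $(t,w)$-part of $\hat g$, and hence a global one by convexity. The value function is therefore
$$\hat v(x)=A(\xi),\qquad A(\xi):=\text{minimum of (23)}+\eta^6\textstyle\sum_jb_j(\xi).$$
Danskin's formula and Step 1 give $|A|\le C\eta^4$ and $\|\nabla A\|\le C\eta^4$.

Put $\hat F=\hat f+\hat g-\hat v$. By (22), its $s$-part is minimized at $s=\psi+\Lambda$, with value $-M/2-\eta Z\ge-CT$. Its remaining part is at least $-C$. Since $\hat f(0)=\hat g(0)=0$,
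$$\hat F(0)-\inf\hat F+\hat g(0)-\hat v(0)\le CT,\qquad \nabla_x\hat f(0)=0.\tag{24}$$

**Step 5: stationarity requires the last direction.** Let $c_0=\eta^6/4$. We claim that, for large $R$,
$$|\xi_T|\le1\quad\Longrightarrow\quad\|\nabla_{(x,s,t)}\hat F\|>c_0.\tag{25}$$
Suppose instead that $|\xi_T|\le1$ and this gradient has norm at most $c_0$.

Since $|\partial_t\hat F-(t-3)|\le C\eta^2$, we have $t>2$. The term containing $B$ therefore vanishes nearby. Strong convexity in $s$ gives $|s-\psi-\Lambda|\le2c_0$, so (22) also holds nearby. Hence
$$\nabla_x\hat F=x/\sqrt R-D\pi(x)^\top U\big(\eta'\nabla Z+\nabla A\big),\qquad \eta'=\eta(s-\psi)/\Lambda\in[\eta/2,2\eta].$$
If $\|x\|\ge R$, this vector has norm at least $\sqrt R-C\Lambda>1$, a contradiction. Otherwise $\xi=U^\top x$, and
$$-U^\top\nabla_x\hat F=\eta'\nabla Z+\nabla A-\xi/\sqrt R.\tag{26}$$
Take $R$ large enough that $\sqrt T(2^{M+1}+1)\le c_0\sqrt R$. Then $\langle n,\xi\rangle/\sqrt R\le c_0$ for every unit vector $n\ge0$ supported on $\{j:\xi_j\le2^{M+1}+1\}$. There are two cases.

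- *The condition in (21) holds.* Pair (26) with $n=\nabla Z/\|\nabla Z\|$, which has the required support by Lemma 5. The result is at least $\eta/4-C\eta^4-c_0>c_0$.
- *Every coordinate lies in $(-\frac32,\frac32)\cup(2,\infty)$.* Let $j$ be the first index with $|\xi_j|<\frac32$, which exists because $|\xi_T|\le1$. Locally, all $a_i$ are constant and $\sum_ib_i=\xi_j$. Thus $\partial_jA=\eta^6$, and coordinate $j$ of (26) is at least $\eta^6-c_0>c_0$.

Both cases give a contradiction, proving (25).

**Step 6: the last direction stays hidden.** We consider two ways of presenting $\hat g$ to the algorithm:

- *Split:* $g_s=\hat g_0$ and $h_e=\Omega_e$ for $e=0,1$.
- *Smooth:* $g_s=\hat g$ and $h=0$.

Call an oracle call *costly* if it involves some $\Omega_e$. These are the proximal calls in the split presentation and the gradient calls in the smooth one. Consider an algorithm with fewer than $NT$ costly calls and a fixed finite total budget. Draw $U$ and $V$ independently and uniformly.

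We define a simulated oracle. In state $(j,i)$, with $N\le i<2N$, the *exposed* columns are $U_1,\dots,U_{j-1}$, all columns of $V$ on paths before $j$, and $V_{j,1},\dots,V_{j,i}$. The other columns are *hidden*. The initial state is $(1,N)$. Calls are answered using the following truncations.

- In $\hat g_0$, replace $\xi_j,\dots,\xi_T$ and $Q_j(V^\top w)$ by zero. The summands of $B$ with index above $j$ then vanish, so only exposed columns are used.
- In $\Omega_e$, delete the edges with two hidden endpoints. If $e\equiv i\pmod 2$, the result involves the single hidden column $V_{j,i+1}$. Otherwise it involves none.

If the call involves $V_{j,i+1}$, we expose that column and increase $i$. When $i$ reaches $2N$, we move to state $(j+1,N)$ before the next call. Fewer than $NT$ costly calls leave $U_T$ hidden.

Say that the simulation *succeeds* if the following inequalities hold.

- For each queried or output point $x$, $|\langle U_k,\pi(x)\rangle|<1$ for all $U_k$ hidden when that point is chosen.
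- For each queried $w$ with $\|w\|\le5$, $|\langle V_{k,l},w\rangle|<\beta$ for all $V_{k,l}$ hidden just before the call.
- For each $w$ returned by a proximal call with $\|w\|\le5$, the same holds for all $V_{k,l}$ hidden just after the call.

Each tested point is a function of the seed and the columns exposed at the time of the test. Conditionally on these, a hidden column is uniform on the unit sphere of a subspace of dimension at least $d-3NT$. By Chebyshev's inequality, each test fails with probability at most
$$\frac{\max\{4R^2,25/\beta^2\}}{d-3NT}.$$
The number of tests is bounded independently of $d$. For large $d$, the simulation therefore succeeds with probability at least $0.9$.

On success, the true and truncated functions used in a call agree near its query point. If $\|w\|\le5$, this follows from Lemma 6, the flat regions of the gates, and the dead zones in $\mathsf d_e$. If $\|w\|>5$, the term containing $B$ vanishes and both versions of $\Omega_e$ equal the same radial function.

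The two versions of $\Omega_e$ also agree near a returned proximal point. Indeed, edges of one parity are disjoint, so both endpoints of every deleted edge are still hidden after the call. By convexity, the returned point is then the true proximal point.

By induction, the real and simulated runs coincide on success, and their output has $|\xi_T|<1$. Averaging gives fixed matrices $U,V$ for which this happens with probability at least $0.9$ over the seed.

**Step 7: scaling.** For $\nu\ge1$, replace $w$ by $w/\nu$ throughout. The smooth part becomes $1/(2\nu^2)$-strongly convex in $y$, and each $\Omega_e$ becomes $60N/\nu$-Lipschitz. There is an absolute constant $C_1$ such that the smooth part has a $C_1$-Lipschitz gradient in the split presentation, and also in the smooth presentation when $N\le\nu$. Choose
$$L_0=\frac{L_g}{C_1},\qquad \nu=\sqrt{\frac{L_0}{2\sigma}},\qquad \rho=\frac{\varepsilon}{c_0\gamma L_0},\qquad N=\Big\lfloor\nu\max\Big\{1,\frac{c_0\gamma G}{60\varepsilon}\Big\}\Big\rfloor.$$
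By (10), $\nu\ge1$. Use the split presentation if $c_0\gamma G\ge60\varepsilon$, and the smooth one otherwise. Set
$$g(z)=L_0\rho^2\,\hat g(z/\rho),\qquad f(z)=\gamma L_0\rho^2\,\hat f(z/\rho),$$
scaling each term of $\hat g$ in the same way. These known changes of variables do not affect Step 6.

The LL now has the required constants $L_g$, $\sigma$ and $G$. The gradient of $f$ is $\gamma L_0/\sqrt R$-Lipschitz, which is at most $L_f$ for large $R$. By (24), the right-hand side of (1) is at most $CT\varepsilon^2/(c_0^2\gamma L_0)$. Hence (1) holds with
$$T=\lfloor c_1\gamma L_g\Delta/\varepsilon^2\rfloor$$
for a small absolute constant $c_1$. If $C_*$ is large and $c_*$ is small, (10) gives $T\ge2$ and
$$\|\nabla_yf\|=(\varepsilon/c_0)\sqrt{M+9}\le L_c.$$

Finally, $r$ does not depend on $(x,s,t)$. For every $\alpha>0$, those components of $\mathcal G_\alpha$ are therefore the corresponding partial derivatives of $F_\gamma$, which equal $(\varepsilon/c_0)\nabla_{(x,s,t)}\hat F$. By Steps 5 and 6, fewer than $NT$ costly calls leave $\|\mathcal G_\alpha(z^{\rm out})\|>\varepsilon$ with probability at least $0.9$. Since $L_g\le\ell\le2L_g$, the product $NT$ exceeds (11) for small $c_*$. When $\gamma G\ge C_*\varepsilon$, the split presentation is used and only proximal calls are costly, which proves the last assertion. ∎
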